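\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib}
\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bD}{{\bf D}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\noindent{\sffamily\bfseries\Large Optimal monotone multiple testing under unknown positive dependence: two hypotheses and the many-hypotheses limit}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal multiple testing procedures are usually calibrated to a known joint null distribution. For the endpoints of a clinical trial this distribution is seldom known, and the analysis often relies on positive regression dependence instead. We ask which non-randomized, weakly monotone procedure is most powerful if it must control the family-wise error rate under every such dependence. For two hypotheses we determine all valid procedures: a monotone intersection test has level $\alpha$ if and only if its union with some weighted Bonferroni test has level $\alpha$ under independence. This gives the exact optimum for every power objective with a non-increasing score. In particular, Hommel's procedure maximizes the expected number of true discoveries simultaneously for all exchangeable priors on two independent normal statistics with moderate effects. For $K\to\infty$ hypotheses we find the maximal expected number of true discoveries up to a factor $1+o(1)$, when power is computed in a fixed independent two-group model with a concave non-null distribution and unbounded likelihood ratio. The maximum is attained by an explicit procedure, tuned to that model and valid for every $K$. For normal means with effect $3$ and $\alpha=0.025$, it makes asymptotically about $1.95$ times as many discoveries as Hommel's procedure.
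\end{abstract}

\section{Introduction}

\citet{HKR} proposed that the multiple testing procedure of a clinical trial be derived from an optimization problem. The researcher states a power objective, requires strong control of the family-wise error rate (FWER), and asks that smaller $p$-values never lead to the loss of a rejection. They called the last property weak monotonicity. For $K=2$ hypotheses they found the optimal multiple testing (OMT) procedure, and showed that it can be noticeably more powerful than that of \citet{Hommel88}.

The two procedures carry different guarantees. The OMT procedure is calibrated to one joint null distribution. The procedures of Hommel and \citet{Hochberg88} are valid under every positive regression dependence \citep{Sarkar98,BY01}, so they can be used for endpoints that are measured on the same patients. We study how much power can be had with this stronger guarantee, and which procedure attains it.

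One line of earlier work optimizes power for a known dependence. \citet{Rosenblum14}, \citet{Rosset22} and \citet{DH26} do so without a monotonicity restriction. \citet{KHR25} construct powerful weakly monotone procedures for many independent $p$-values. \citet{LD26} find minimax regret monotone procedures for two normal statistics with known correlation.

A second line allows arbitrary dependence. There Holm's procedure is optimal among monotone step-down procedures \citep{GS08}, and admissible ways of combining $p$-values are described by \citet{VWW22}.

A third line checks the validity of particular procedures under positive dependence. For two hypotheses, the test of \citet{Simes86} and its relatives were studied by \citet{HR95} and \citet{SC96}. For more hypotheses, \citet{Gou14} improved on Hommel's procedure, with a proof of FWER control under independence and simulations under dependence. Bonferroni procedures that estimate the number of true nulls were justified by \citet{FG09} and \citet{Guo09}, in finite samples under independence-type assumptions. None of these results identifies the best procedure that is valid under positive dependence.

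In \S~\ref{sec-elements} we formulate the problem. In \S~\ref{sec-two} we characterize all valid weakly monotone procedures for $K=2$, and solve the problem for objectives with a non-increasing score. In \S~\ref{sec-many} we introduce a procedure that is valid for every $K$. We prove that, as $K\to\infty$ in an independent two-group model with a concave non-null distribution and unbounded likelihood ratio, no valid weakly monotone procedure beats its optimally tuned version to first order. The competitors need not be symmetric or stepwise. We do not obtain the exact optimum for fixed $K\geq3$. Numerical examples are given in \S~\ref{sec-num}, and \S~\ref{sec-disc} is a discussion.

\subsection{Motivating example: two endpoints on the same patients}\label{subsec-example}

Suppose a chance imbalance between the arms moves all endpoints together. A stylized model for $m$ null $p$-values is the following distribution $Q_b$, $0<b\leq1$, known in copula theory as an ordinal sum:
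\begin{equation}\label{eq-Qb}
Q_b=b\,\mathrm{Unif}\big([0,b]^m\big)+(1-b)\,\mathrm{Unif}\big((b,1]^m\big).
\end{equation}
Its marginals are uniform, and $Q_1$ is independence. Its density is multivariate totally positive of order two (MTP$_2$), so Hommel's procedure is valid under it.

Take two endpoints and $\alpha=0.025$. For equal independent normal effects, the OMT procedure for making at least one discovery is that of \citet{Bittman09}. It makes a rejection whenever $\min(p_1,p_2)\leq\alpha$ and $\Phi^{-1}(p_1)+\Phi^{-1}(p_2)\leq\sqrt2\,\Phi^{-1}(\alpha)$. This covers all points with $\min(p_1,p_2)\leq\alpha$ and $\max(p_1,p_2)\leq0.2$. Its FWER under $Q_{0.2}$ is therefore $2\alpha-\alpha^2/0.2\approx0.047$, close to that of making no adjustment.

The distributions $Q_b$ turn out to be the only ones that matter for the optimum, both for $K=2$ and in our limit $K\to\infty$.

\section{The elements of the problem under positive dependence}\label{sec-elements}

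Fix $\alpha\in(0,1)$. We observe $\bp=(p_1,\ldots,p_K)\in[0,1]^K$. Let $h_i=0$ if the $i$th null hypothesis is true, and $h_i=1$ otherwise. A procedure is a Borel map $\bD:[0,1]^K\to\{0,1\}^K$, where $D_i=1$ denotes rejection. In particular, procedures are non-randomized. We write $\bp\preceq\bq$ for the coordinatewise order. A Borel set $A$ is a \emph{lower set} if $\bp\preceq\bq\in A$ implies $\bp\in A$, and $|A|$ is its Lebesgue measure.

\subsection{The objective}

Power is computed under a design distribution for the $h_i$ and $p_i$, which may involve a prior. The main objectives are
\[
\Pi_{total}(\bD)=\mE\sum_i h_iD_i,\qquad \Pi_{any}(\bD)=\mP\Big(\sum_ih_iD_i>0\Big).
\]
When all null hypotheses are false we put $\Pi_{avg}=\Pi_{total}/K$. In the normal means problem $p_i=\Phi(X_i)$ with $X_i\sim N(\theta_i,1)$, and $\theta_i<0$ under the alternative. The density of $p_i$ is then $g_{\theta_i}$, where $g_\theta(x)=\exp\{\theta\Phi^{-1}(x)-\theta^2/2\}$.

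\subsection{The error constraint}

Let $\cP_m$ be the class of distributions on $[0,1]^m$ with uniform marginals such that, for every $i$ and every lower set $A$,
\begin{equation}\label{eq-PD}
x\mapsto\mP(\bp\in A\mid p_i\leq x)\quad\text{is non-increasing on }(0,1].
\end{equation}
This is the weak form of positive regression dependence used by \citet{BR08}. It is implied by the PRDS condition of \citet{BY01}. Hence it holds for MTP$_2$ distributions, and for one-sided normal tests with non-negative correlations. For $Q_b$ it is immediate: given $p_i$, the other coordinates are uniform on the lower cube if $p_i\leq b$, and on the upper cube otherwise.

We call $\bD$ \emph{valid} if its FWER is at most $\alpha$ whenever the joint law of the true null $p$-values belongs to $\cP_m$, where $m$ is their number. The other $p$-values are unrestricted, and may equal zero.

\subsection{The optimization problem}

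A procedure is \emph{weakly monotone} if $\bp\preceq\bq$ implies $\bD(\bp)\succeq\bD(\bq)$. Let $\cD_K$ be the set of valid weakly monotone procedures. Our problem is
\begin{equation}\label{opt}
\Pi^*_K=\sup_{\bD\in\cD_K}\Pi(\bD).
\end{equation}

\begin{remark}\label{rem-class}
Our validity proofs cover all of $\cP_m$. Our upper bounds use only the distributions $Q_b$, with the non-null $p$-values set to zero. All results therefore hold unchanged if $\cP_m$ is replaced by its PRDS members, or by its MTP$_2$ members. By monotonicity, validity extends to null $p$-values that are coordinatewise at least as large as a vector with law in $\cP_m$.
\end{remark}

\section{The case of two hypotheses}\label{sec-two}

In \S~\ref{subsec-valid} we describe $\cD_2$, and in \S~\ref{subsec-omt} we optimize over it. In \S~\ref{subsec-hommel} we give conditions under which the solution is Hommel's procedure.

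\subsection{All valid procedures}\label{subsec-valid}

Let $\bD$ be weakly monotone. If $D_1(\bp)=1$, then $D_1(x,0)=1$ for all $x\leq p_1$, and likewise for $D_2$. So, as in \citet{HKR}, error control with one true null is equivalent to $D_i\leq\mI(p_i\leq\alpha)$ for $i=1,2$. The remaining constraint concerns the lower set $R=\{\max(D_1,D_2)=1\}$. For $0\leq w\leq\alpha$, define the weighted Bonferroni region
\[
B_w=\{p_1\leq w\}\cup\{p_2\leq\alpha-w\},\qquad |B_w|=\alpha-w(\alpha-w).
\]

\begin{theorem}\label{thm-char}
For a lower set $R\subseteq[0,1]^2$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\mP(R)\leq\alpha$ for every $\mP\in\cP_2$.
\item[(ii)] $|R\cap[0,b]^2|\leq\alpha b$ for every $b\in[\alpha,1]$.
\item[(iii)] For some $w\in[0,\alpha]$ we have $|R\cup B_w|\leq\alpha$, that is, $|R\setminus B_w|\leq w(\alpha-w)$.
\end{enumerate}
If $R$ is symmetric, one may take $w=\alpha/2$ in (iii).
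\end{theorem}

\begin{proof}
(i) implies (ii) because $Q_b(R)\geq|R\cap[0,b]^2|/b$.

Assume (ii). Then $R$ contains no point $(b,b)$ with $b>\alpha$. For $\alpha<y\leq1$, let $v_1(y)$ and $v_2(y)$ be the lengths of $\{x:(x,y)\in R\}$ and $\{x:(y,x)\in R\}$. Both are at most $\alpha$. Set $v_i(y)=\alpha$ for $y\leq\alpha$ and $v_i(y)=0$ for $y>1$, so that each $v_i$ is non-increasing. Let
\[
b=\sup\{y:v_1(y)+v_2(y)>\alpha\}\in[\alpha,1].
\]
We can choose $\alpha_i\in[v_i(b+),v_i(b-)]$ with $\alpha_1+\alpha_2=\alpha$, and with $\alpha_1=\alpha_2$ if $R$ is symmetric. Put $w=\alpha_1$. Since $v_i(y)\leq\alpha_i$ for $y>b$,
\[
R\setminus B_w\subseteq(\alpha_1,b]\times(\alpha_2,b].
\]
If $b=\alpha$, this rectangle has area $\alpha_1\alpha_2$. If $b>\alpha$, then $v_i\geq\alpha_i$ on $(\alpha,b)$, so $R$ contains $B_w\cap[0,b]^2$ up to a null set. In that case
\[
|R\setminus B_w|=|R\cap[0,b]^2|-(\alpha b-\alpha_1\alpha_2)\leq\alpha_1\alpha_2 .
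\]
This proves (iii).

To deduce (i) from (iii), we first treat staircases. Let $\alpha_1,\alpha_2\in(0,1)$ be arbitrary and $B=\{p_1\leq\alpha_1\}\cup\{p_2\leq\alpha_2\}$. Let $R'=B\cup\bigcup_{k=1}^n[0,x_k]\times[0,y_k]$ satisfy $|R'\setminus B|\leq\alpha_1\alpha_2$. We claim that $\mP(R')\leq\alpha_1+\alpha_2$ for $\mP\in\cP_2$.

After removing redundant rectangles, we have $\alpha_1=x_0<x_1<\cdots<x_n$ and $y_1>\cdots>y_n>y_{n+1}=\alpha_2$. With $C$ the distribution function of $\mP$,
\begin{equation}\label{eq-stair}
\mP(R')=\alpha_1+\alpha_2+\sum_{k=1}^nC(x_k,y_k)-\sum_{k=0}^nC(x_k,y_{k+1}).
\end{equation}
For $0\leq k\leq n$ define
\[
l_k=\sum_{j=1}^k(x_j-x_{j-1})y_j,\qquad r_k=x_0y_1-\sum_{j=1}^kx_j(y_j-y_{j+1}).
\]
Then $l_k\geq0$ and $r_k\geq r_n=\alpha_1\alpha_2-|R'\setminus B|\geq0$. By telescoping, $l_k+r_k=x_ky_{k+1}$ and $l_k+r_{k-1}=x_ky_k$. By \eqref{eq-PD}, $C(x,y)/(xy)$ is non-increasing in each argument. Writing $d_k=C(x_k,y_{k+1})/(x_ky_{k+1})$, we get $C(x_k,y_k)/(x_ky_k)\leq\min(d_{k-1},d_k)$. Therefore
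\[
\sum_{k=1}^nC(x_k,y_k)\leq\sum_{k=1}^n(r_{k-1}d_{k-1}+l_kd_k)\leq\sum_{k=0}^n(l_k+r_k)d_k=\sum_{k=0}^nC(x_k,y_{k+1}),
\]
and the claim follows from \eqref{eq-stair}.

Now let $R$ satisfy (iii). Let $R_j\supseteq R$ be the union of the closed squares of the $j\times j$ grid whose lower left corners lie in $R$. On each of the $2j-1$ diagonals of the grid, at most one of these squares is not contained in $R$. Hence $|R_j\setminus R|\leq\epsilon^2$, where $\epsilon=\sqrt{2/j}$. For large $j$ the claim applies to $R'=B\cup R_j$, with $\alpha_1=w+\epsilon$ and $\alpha_2=\alpha-w+\epsilon$. It gives $\mP(R)\leq\alpha+2\epsilon$, and we let $j\to\infty$.
\end{proof}

Thus a procedure in $\cD_2$ can add rejections to a suitably weighted Holm procedure only on a set of area at most $\alpha^2/4$. Conversely, the area that Bonferroni leaves unused under independence may be spent in any monotone way.

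\subsection{The OMT procedure}\label{subsec-omt}

Following \citet{HKR}, we consider objectives
\[
\Pi(\bD)=\int\{a_1D_1+a_2D_2+a_3\max(D_1,D_2)\}\,d\bp
\]
with non-negative integrable functions $a_i$, and define the score
\[
s(\bp)=a_1(\bp)\mI(p_1\leq\alpha)+a_2(\bp)\mI(p_2\leq\alpha)+a_3(\bp)\mI\{\min(p_1,p_2)\leq\alpha\}.
\]
For $\Pi_{total}$ and $\Pi_{any}$ the score is non-increasing in each coordinate under any prior, provided that, given the parameters, the $p$-values are independent with non-increasing densities. Theorem~\ref{thm-char} suggests the following algorithm.
\begin{enumerate}
\item For $w\in[0,\alpha]$, let $E_w$ be the subset of $B_w^c$ of area $w(\alpha-w)$ with the highest scores. Precisely, $E_0=E_\alpha=\emptyset$, and otherwise
\[
E_w=\{\bp\notin B_w:\ s(\bp)>t,\ \text{ or }\ s(\bp)=t\text{ and }p_1+p_2\leq t'\},
\]
where $t\geq0$ and $t'$ are chosen to give the required area.
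\item Set $D_i^w(\bp)=\mI(p_i\leq\alpha)\,\mI(\bp\in B_w\cup E_w)$ for $i=1,2$.
\item Maximize $\Pi(\bD^w)$ over the single number $w$.
\end{enumerate}

\begin{theorem}\label{thm-two}
If $s$ is non-increasing in each coordinate, then the maximum in Step 3 is attained, and the resulting procedure solves \eqref{opt}. If $s$ is also symmetric, then $\bD^{\alpha/2}$ solves \eqref{opt}.
\end{theorem}

\begin{proof}
The set $B_w\cup E_w$ is a lower set of area $\alpha$, so $\bD^w\in\cD_2$ by Theorem~\ref{thm-char}. Let $\bD\in\cD_2$ have region $R$, and take $w$ from part (iii) of that theorem. Then
\[
\Pi(\bD)\leq\int_Rs\leq\int_{B_w}s+\int_{E_w}s=\Pi(\bD^w).
\]
Moreover,
\[
\Pi(\bD^w)=\inf_{t\geq0}\Big\{\int_{B_w}s+tw(\alpha-w)+\int_{B_w^c}(s-t)_+\Big\}.
\]
This is an infimum of continuous functions of $w$. It is therefore upper semicontinuous, and attains its maximum.

Suppose $s$ is symmetric. Let $R^*=B_{\alpha/2}\cup E_{\alpha/2}$, let $t$ be the threshold in Step 1, and define the non-increasing function $\lambda(y)=\min\{t,s(\alpha/2,y)\}$. Write $x=\min(p_1,p_2)$ and $y=\max(p_1,p_2)$. On $R^*$ we have $x\leq\alpha/2$ or $s(\bp)\geq t$, so $s(\bp)\geq\lambda(y)$. Off $R^*$ we have $x>\alpha/2$ and $s(\bp)\leq t$, so $s(\bp)\leq\lambda(y)$. With $b_c=\sup\{y:\lambda(y)>c\}$, it follows that
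\[
\int_Rs-\int_{R^*}s\leq\int(\mI_R-\mI_{R^*})\lambda(y)\,d\bp
=\int_0^t\big(|R\cap[0,b_c]^2|-|R^*\cap[0,b_c]^2|\big)\,dc .
\]
On $E_{\alpha/2}$ we have $s(\alpha/2,y)\geq s(\bp)\geq t$, so $\lambda(y)=t$. Thus $E_{\alpha/2}\subseteq(\alpha/2,b_c]^2$ for $c<t$. This gives $b_c\geq\alpha$ and $|R^*\cap[0,b_c]^2|=\alpha b_c$. By Theorem~\ref{thm-char}(ii), the last integrand is non-positive.
\end{proof}

\subsection{Objectives for which Hommel's procedure is optimal}\label{subsec-hommel}

For $K=2$ the procedures of Hommel and Hochberg coincide. This procedure, $\bD^H$, is obtained in Step 2 by taking $w=\alpha/2$ and replacing $E_w$ with the square $H=(\alpha/2,\alpha]^2$.

\begin{corollary}\label{cor-hommel}
If $s$ is symmetric and non-increasing, then
\begin{equation}\label{eq-gap}
\Pi_2^*-\Pi(\bD^H)\leq\frac{\alpha^2}4\,\{s(\alpha/2,\alpha+)-s(\alpha,\alpha)\}_+ .
\end{equation}
In particular, $\bD^H$ maximizes $\Pi_{total}$ over $\cD_2$ for every exchangeable prior under which, given the parameters, the $p$-values are independent, the null ones are uniform, and each non-null density $g$ is non-increasing with $g(\alpha/2)\leq2g(\alpha)$.
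\end{corollary}

\begin{proof}
The sets $E_{\alpha/2}\setminus H$ and $H\setminus E_{\alpha/2}$ have the same area, which is at most $\alpha^2/4$. The score is at most $s(\alpha/2,\alpha+)$ on the first, and at least $s(\alpha,\alpha)$ on the second. This gives \eqref{eq-gap}. For the priors in the statement, $a_3=0$, $a_1(\bp)$ is the prior mean of $h_1g_1(p_1)g_2(p_2)$, and $a_2(p_1,p_2)=a_1(p_2,p_1)$. Hence $s(\alpha/2,\alpha+)\leq a_1(\alpha/2,\alpha)\leq2a_1(\alpha,\alpha)=s(\alpha,\alpha)$.
\end{proof}

For normal means and $\alpha=0.025$, the condition holds when $-2.46\leq\theta<0$. \citet{HKR} found this same condition for the optimality of $\bD^H$ under one particular objective, in which exactly one null hypothesis is false. Once validity under positive dependence is required, it covers all exchangeable priors on this range. Taking the prior that swaps two given means shows that, among symmetric procedures in $\cD_2$, Hommel's is uniformly most powerful for $\Pi_{total}$ over independent normal statistics with $(\theta_1,\theta_2)\in[-2.46,0]^2$.

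\begin{remark}
Theorem~\ref{thm-char} also applies to correlated designs. Let $\alpha=0.025$, and let the two normal statistics have common mean $\theta\in[-2.46,0)$ and correlation $\rho\in[0,0.87]$. Then $\bD^H$ maximizes $\Pi_{avg}$ among symmetric procedures in $\cD_2$.

To see this, put $z_i=-\Phi^{-1}(p_i)$, $c=-\Phi^{-1}(\alpha)$ and $c'=-\Phi^{-1}(\alpha/2)$, and note that $\rho\leq c/c'$. The log density $L$ of $\bp$ is symmetric, and $\partial L/\partial z_1=\{|\theta|(1-\rho)+\rho z_2-\rho^2z_1\}/(1-\rho^2)$. For $z_1\in[c,c']$, $L$ increases in $z_2\leq z_1$, and at $z_2=c$ we have $0\leq\partial L/\partial z_1\leq(|\theta|+\rho c)/(1+\rho)\leq\log2/(c'-c)$. So the density on $H$ is at least its value at $(\alpha,\alpha)$. At the other points of $B_{\alpha/2}^c$ with positive score it is at most twice that value. Points of $H$ yield two rejections and the others only one, so $H$ carries the highest scores in $B_{\alpha/2}^c$.
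\end{remark}

\section{The case of many hypotheses}\label{sec-many}

With many hypotheses Hommel's procedure is no longer optimal. In \S~\ref{subsec-proc} we give a procedure that is valid for every $K$. In \S~\ref{subsec-limit} we prove its asymptotic optimality, and in \S~\ref{subsec-compare} we relate it to existing procedures.

\subsection{A procedure that is valid for every $K$}\label{subsec-proc}

For $0<u<\alpha$ define
\begin{equation}\label{eq-kappa}
\kappa(u)=\inf_{y>0}\{\psi(y)-uy\},\qquad\psi(y)=\frac{\alpha y}{1-e^{-y}} .
\end{equation}
The function $\psi(y)=\frac{\alpha y}2\{1+\coth(y/2)\}$ is strictly convex, $\psi(0+)=\alpha$, and $\psi'$ increases from $\alpha/2$ to $\alpha$. Hence $\kappa(u)=\alpha$ for $u\leq\alpha/2$, and $0<\kappa(u)<\alpha$ for larger $u$. The procedure $\bD^{(u)}$ has two steps.
\begin{enumerate}
\item Count the number $n$ of $p$-values that exceed $u$.
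\item Reject the hypotheses with $p_i\leq T(n)$, where $T(0)=u$ and, for $n\geq1$,
\begin{equation}\label{eq-T}
T(n)=u\left[1-\exp\left\{-\frac{\kappa(u)}{un}\right\}\right].
\end{equation}
\end{enumerate}
For large $n$ we have $T(n)\approx\kappa(u)/n$. With $u=\alpha/2$ this is essentially a Bonferroni correction that counts only the $p$-values above $\alpha/2$.

\begin{theorem}\label{thm-valid}
For every $K$ and every $u\in(0,\alpha)$, $\bD^{(u)}\in\cD_K$.
\end{theorem}

\begin{proof}
The proof rests on the following inequality, which is established in Appendix~\ref{app-ineq}. For $u=1$ it is \v Sid\'ak's inequality, and for $m=2$, $u=\alpha$ it is that of Simes.

\begin{lemma}\label{lem-ineq}
Let $(p_1,\ldots,p_m)$ have a law in $\cP_m$, and let $0<u\leq1$. Put $N=\#\{j:p_j\leq u\}$ and $p_{(1)}=\min_jp_j$. Then
\begin{equation}\label{eq-ineq}
\mP\left\{N\geq1,\ \ 1-\Big(1-\frac{p_{(1)}}u\Big)^N\leq\frac{\alpha N}{mu}\right\}\leq\alpha .
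\end{equation}
\end{lemma}

The procedure is weakly monotone because $T$ is decreasing. Apply the lemma to the $m$ true null $p$-values. We show that a false rejection implies the event in \eqref{eq-ineq}.

A false rejection gives $N\geq1$ and $p_{(1)}\leq T(n)\leq T(m-N)$. If $N=m$, the event holds because $\alpha/u>1$. Otherwise put $y=N\kappa(u)/\{u(m-N)\}$. By \eqref{eq-T} and then \eqref{eq-kappa},
\[
1-\Big(1-\frac{p_{(1)}}u\Big)^N\leq1-e^{-y}\leq\frac{\alpha y}{\kappa(u)+uy}=\frac{\alpha N}{mu}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-closed}
For small $K$ it is better to use the closed testing procedure whose local test is the event in \eqref{eq-ineq} for $m\geq2$, and $p_i\leq\alpha$ for $m=1$. This event is a lower set, and for $u\geq\alpha/2$ it contains $\{p_{(1)}\leq\alpha/m\}$; see the first paragraph of Appendix~\ref{app-ineq}. So the closed procedure is in $\cD_K$. By the proof above it makes every rejection of $\bD^{(u)}$, and for $u\geq\alpha/2$ it also makes every rejection of Holm's procedure.
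\end{remark}

\subsection{The asymptotically optimal procedure}\label{subsec-limit}

We take the objective $\Pi_{total}$ in the two-group model. The pairs $(h_i,p_i)$ are independent, and $\mP(h_i=1)=\pi\in(0,1]$. Null $p$-values are uniform, and non-null ones have distribution function $G$. The marginal distribution function is $F(x)=(1-\pi)x+\pi G(x)$. We assume that $\pi$ and $G$ do not depend on $K$, and that
\begin{equation}\label{eq-assume}
\begin{gathered}
G\text{ is continuous and concave on $[0,1]$ and differentiable on }(0,1),\\
G(0)=0,\qquad \lim_{x\downarrow0}G(x)/x=\infty,\qquad F(\alpha)<1 .
\end{gathered}
\end{equation}
These conditions hold for one-sided normal tests with any distribution of non-zero effects. The model is used only to compute power. Define
\begin{equation}\label{eq-tstar}
t^*=\sup_{0<u<\alpha}\frac{\kappa(u)}{1-F(u)} .
\end{equation}

\begin{theorem}\label{thm-many}
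Under \eqref{eq-assume}, the supremum in \eqref{eq-tstar} is attained at some $u^*\in(\alpha/2,\alpha)$. As $K\to\infty$,
\[
\sup_{\bD\in\cD_K}\Pi_{total}(\bD)=\{1+o(1)\}\,\pi K\,G(t^*/K)=\{1+o(1)\}\,\Pi_{total}(\bD^{(u^*)}).
\]
\end{theorem}

The idea of the upper bound is as follows. Suppose that a tangent to $F$ has slope $\beta$ and reaches height one at $b$. Then $F$ is stochastically larger than the law that has density $\beta$ on $(0,b]$ and the rest of its mass at zero. Data of the latter kind arise with probability $b$ when a fraction $\beta b$ of the hypotheses are true nulls with law $Q_b$. A monotone procedure that uses the threshold $t/K$ under $F$ must use at least that threshold on such data, which forces $b(1-e^{-\beta t})\leq\alpha$. The main work is to cover procedures whose thresholds differ between hypotheses and remain random in the limit.

\begin{proof}
We first find the least favorable tangent. For $y\geq y_0=-\log(1-\alpha)$, put $b(y)=\psi(y)/y\in(\alpha,1]$ and $u(y)=\psi'(y)\in(\alpha/2,\alpha)$. By convexity, $\kappa(u(y))=y\{b(y)-u(y)\}$. The function
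\[
y\mapsto F(u(y))+F'(u(y))\{b(y)-u(y)\}
\]
is continuous. At $y_0$ it is at least one, because $b(y_0)=1$ and $F$ is concave. As $y\to\infty$ it tends to $F(\alpha)<1$. So it equals one at some $y$. For that $y$ write $b=b(y)$, $u^*=u(y)$ and $\beta=F'(u^*)$. Then $\beta>0$, and by concavity
\begin{equation}\label{eq-tangent}
1-F(x)\geq\beta(b-x),\qquad0\leq x\leq1,
\end{equation}
with equality at $u^*$. For every $u\in(0,\alpha)$ we get $\kappa(u)\leq y(b-u)\leq y\{1-F(u)\}/\beta$, with equality throughout at $u^*$. Hence $u^*$ attains the supremum, and
\begin{equation}\label{eq-dual}
t^*=y/\beta=-\log(1-\alpha/b)/\beta .
\end{equation}

Next we bound the power of $\bD^{(u^*)}$ from below. Concavity gives
\begin{equation}\label{eq-scale}
\min(c,1)G(x)\leq G(cx)\leq\max(c,1)G(x)\qquad(x,\,cx\in[0,1]).
\end{equation}
Hypothesis $i$ is rejected exactly when $p_i\leq T(n_i)$, where $n_i=\#\{j\neq i:p_j>u^*\}$. By the law of large numbers, $KT(n_1)\to t^*$ in probability. So by \eqref{eq-scale},
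\[
\Pi_{total}(\bD^{(u^*)})=\pi K\,\mE G(T(n_1))\geq\{1-o(1)\}\,\pi KG(t^*/K).
\]

For the upper bound, take any sequence of procedures $\bD\in\cD_K$. Define the thresholds
\[
\tau_i(\bp)=\sup\{x:D_i(p_1,\ldots,p_{i-1},x,p_{i+1},\ldots,p_K)=1\},\qquad\sup\emptyset=0 .
\]
Each $\tau_i$ is non-increasing and does not depend on $p_i$. We have $D_i=1$ if $p_i<\tau_i$, and $D_i=0$ if $p_i>\tau_i$. Thus $\Pi_{total}(\bD)=\pi\sum_i\mE G(\tau_i)$. The next lemma is proved in Appendix~\ref{app-budget}.

\begin{lemma}\label{lem-budget}
Let $p_1,\ldots,p_K$ be independent with a distribution function $F$ that satisfies \eqref{eq-tangent} for some $b\in(\alpha,1]$ and $\beta>0$. For every sequence of procedures in $\cD_K$, and every positive sequence $\delta_K\to0$,
\[
\mE\sum_i\tau_i(\bp)=O(1),\qquad\limsup_{K\to\infty}\mE\sum_i\min\{\tau_i(\bp),\delta_K\}\leq\frac{-\log(1-\alpha/b)}\beta .
\]
\end{lemma}

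Since $KG(t^*/K)\to\infty$, we can let $\delta_K\to0$ so slowly that $G(\delta_K)/\delta_K=o\{KG(t^*/K)\}$. By concavity, $G(\tau)\leq G(\min\{\tau,\delta_K\})+\tau G(\delta_K)/\delta_K$. Jensen's inequality, the lemma, \eqref{eq-dual} and \eqref{eq-scale} now give
\[
\Pi_{total}(\bD)\leq\pi KG\Big(\frac1K\mE\sum_i\min\{\tau_i,\delta_K\}\Big)+O\Big(\frac{G(\delta_K)}{\delta_K}\Big)\leq\{1+o(1)\}\,\pi KG(t^*/K).
\]
The sequence was arbitrary, and $\bD^{(u^*)}\in\cD_K$ by Theorem~\ref{thm-valid}. This completes the proof.
\end{proof}

\subsection{Relation to existing procedures}\label{subsec-compare}

Hommel's procedure uses the threshold $\alpha/j$, where $j$ is the size of the largest set of hypotheses not rejected by the Simes test. In the two-group model, $K\alpha/j$ converges to
\[
t_H(\alpha)=\sup_{0\leq u<\alpha}\frac{\alpha-u}{1-F(u)};
\]
see \citet{Goeman19}. It is close to this limit whenever the empirical distribution function is uniformly close to $F$, which fails with exponentially small probability. So the power of Hommel's procedure is $\{1+o(1)\}\pi KG(t_H(\alpha)/K)$.

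The optimum \eqref{eq-tstar} has the same form, with $\kappa(u)$ in place of $\alpha-u$. For $\alpha<1-1/e$,
\[
t_H(\alpha)<t^*\leq t_H\Big(\frac{e\alpha}{e-1}\Big).
\]
The first inequality holds because \eqref{eq-tangent} gives $t_H(\alpha)\leq\alpha/(\beta b)$, which is less than \eqref{eq-dual}. The second follows by taking $y=1$ in \eqref{eq-kappa}. In terms of the limiting threshold, optimization is thus worth at most as much as running Hommel's procedure at level $1.59\alpha$.

The adaptive Bonferroni procedure of \citet{FG09} and \citet{Guo09} has threshold about $\alpha(1-u)/n$. Under independence it allows any $u<1$, and its limiting constant $\alpha(1-u)/\{1-F(u)\}$ tends to $\alpha/F'(1-)$ as $u\uparrow1$. For normal means with $\pi=1$ this limit is infinite, whereas $t^*$ is finite. In that model, protection against positive dependence costs an unbounded factor in the number of discoveries. The step-up procedure of \citet{Gou14} has critical values that tend to $\alpha/2$, and for large $K$ it resembles $\bD^{(\alpha/2)}$.

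\section{Numerical examples}\label{sec-num}

Throughout, $\alpha=0.025$. We first take $K=2$ and the APEX planning values used by \citet{HKR}: event rates of 7.5\% and 4.875\%, and 1200 subjects per arm. The standardized effect is $\theta\approx-2.67$. For procedures calibrated to independence, they report gains over Hommel's procedure of $0.022$ in $\Pi_{avg}$ and $0.043$ in $\Pi_{any}$.

Here $g_\theta(\alpha)\approx5.30$ and $g_\theta(\alpha/2)/g_\theta(\alpha)\approx2.12$. By \eqref{eq-gap}, no procedure in $\cD_2$ gains more than $0.0003$ in $\Pi_{avg}$, or $0.005$ in $\Pi_{any}$. The larger gains are available for disjoint cohorts, as in their example. Most of the gain is lost if only positive dependence may be assumed.

Table~\ref{tab} gives the limiting thresholds for many normal means with a common non-null effect $\theta$. In this model $G(cx)/G(x)\to c$ as $x\downarrow0$, so ratios of thresholds are also limiting ratios of expected numbers of true discoveries. The ratios of discoveries converge slowly in $K$. With $\pi=1$, the optimal procedure improves on Hommel's by a factor of about $1.5$ at $\theta=-2$, and $1.95$ at $\theta=-3$. The choice $u=\alpha/2$ needs no planning values, and recovers most of the gain in these examples.

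\begin{table}[ht]
\centering
\caption{\label{tab}Limiting rejection thresholds, in units of the Bonferroni threshold $\alpha/K$, evaluated from the formulas in \S~\ref{sec-many}. The last row gives the optimal tuning constant.}
\medskip
\begin{tabular}{lccccc}
\hline
&\multicolumn{4}{c}{$\pi=1$}&$\pi=1/2$\\
&$\theta=-1$&$\theta=-2$&$\theta=-3$&$\theta=-4$&$\theta=-3$\\
\hline
Hommel&1.00&1.14&2.45&12.8&1.27\\
$\bD^{(\alpha/2)}$&1.12&1.68&4.46&25.4&1.65\\
Optimal, $t^*/\alpha$&1.12&1.71&4.80&30.0&1.66\\
\hline
$u^*/\alpha$&0.53&0.58&0.64&0.69&0.53\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec-disc}

We studied the optimization problem of \citet{HKR} with the error guarantee of the Hochberg and Hommel procedures. The answer depends on the number of hypotheses. With two exchangeable hypotheses and moderate effects, the standard procedure already maximizes the expected number of true discoveries. With many hypotheses it can miss half of the attainable discoveries, and a procedure based on a single count recovers them asymptotically. In both cases the one-parameter family \eqref{eq-Qb} is least favorable.

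Three restrictions should be kept in mind. First, optimality is relative to a dependence class that contains the distributions $Q_b$. A researcher who is willing to assume joint normality may be able to do better. Second, Theorem~\ref{thm-many} concerns a fixed two-group design, and $u^*$ depends on that design. A misspecified design affects power, but not validity. Third, for fixed $K\geq3$ the procedures of \S~\ref{subsec-proc} are valid but are not claimed to be optimal. An analogue of Theorem~\ref{thm-char} for three hypotheses is the natural next question.

\appendix

\section{Proof of Lemma \ref{lem-ineq}}\label{app-ineq}

Put $\omega=\alpha/(mu)$ and $\sigma_k=1-(1-\omega k)_+^{1/k}$ for $k\geq1$. The event in \eqref{eq-ineq} is $E=\{N\geq1,\ p_{(1)}\leq u\sigma_N\}$. The sequence $\sigma_k$ is non-decreasing, because $-\log(1-\omega k)/k$ increases while $\omega k<1$. So $E$ is a lower set. Also $u\sigma_1=\min(\alpha/m,u)$.

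We use the dependency control inequality of \citet{BR08}, whose argument goes back to \citet{BY01}. If $c:[0,1]^m\to(0,1]$ is Borel, non-increasing and takes finitely many values, then
\begin{equation}\label{eq-BR}
\mE\frac{\mI\{p_i\leq c(\bp)\}}{c(\bp)}\leq1 .
\end{equation}
Indeed, let $c_1<\cdots<c_L$ be the values, $A_l=\{c\geq c_l\}$ and $A_{L+1}=\emptyset$. The expectation equals $\sum_l\{\mP(A_l\mid p_i\leq c_l)-\mP(A_{l+1}\mid p_i\leq c_l)\}$. For $l<L$, \eqref{eq-PD} shows that the subtracted term is at least $\mP(A_{l+1}\mid p_i\leq c_{l+1})$, and the resulting sum telescopes to one.

We shall bound the indicator of $E$ by a mixture of such ratios. The mixing weights solve a Stein equation for the binomial distribution \citep[cf.][]{Ehm91}. For $\omega k<1$ and $n\geq0$, put
\[
\phi_k(x)=(1-\omega kx)^{-1/k}-1,\qquad\gamma(k,n)=\int_0^1\left\{\frac{\phi_k(x)}{\phi_k(1)}\right\}^ndx\in[0,1].
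\]
For $\omega k\geq1$ put $\gamma(k,n)=0$. We need two properties of $\gamma$.

First, $\gamma$ is non-increasing in both arguments. For $n$ this is clear. For $k$, assume $\omega(k+1)<1$. The quantity $(\log\phi_k')'(x)=\omega(k+1)/(1-\omega kx)$ increases with $k$, so $\phi_{k+1}'/\phi_k'$ increases in $x$. Since $\phi_k(0)=\phi_{k+1}(0)=0$, the ratio $\phi_{k+1}/\phi_k$ also increases in $x$. Hence $\phi_{k+1}(x)/\phi_{k+1}(1)\leq\phi_k(x)/\phi_k(1)$.

Second, for $\omega k<1$ and $1\leq M\leq k$,
\begin{equation}\label{eq-stein}
k+M\,\frac{1-\sigma_k}{\sigma_k}\,\gamma(k,M-1)-(k-M)\,\gamma(k,M)=\frac1\omega .
\end{equation}
To see this, note that
\[
\frac{d}{dx}\big\{(1-\omega kx)\phi_k^M\big\}=\omega\big\{M\phi_k^{M-1}-(k-M)\phi_k^M\big\}.
\]
Integrate over $[0,1]$, divide by $\omega\phi_k(1)^M$, and use $\phi_k(1)=\sigma_k/(1-\sigma_k)$.

Now define, for each $i$,
\[
N_i=1+\#\{j\neq i:p_j\leq u\},\qquad M_i=\#\{j\neq i:p_j\leq u\sigma_{N_i}\}.
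\]
For $\xi\in(0,1)$, let $c_i^\xi=u\sigma_{N_i}$ if $\xi\leq\gamma(N_i,M_i)$, and $c_i^\xi=u$ otherwise. When $\bp$ decreases, $N_i$, $\sigma_{N_i}$ and $M_i$ can only increase, and $\gamma(N_i,M_i)$ can only decrease. So $c_i^\xi$ is non-increasing in $\bp$. By \eqref{eq-BR}, the non-negative variable
\[
e_i=\int_0^1\frac{\mI(p_i\leq c_i^\xi)}{c_i^\xi}\,d\xi
\]
has mean at most one.

Suppose $E$ occurs with $N=k$. Each of the $k$ indices with $p_i\leq u$ has $N_i=k$. If $\omega k\geq1$, each of them has $ue_i=1$, so $u\sum_ie_i\geq1/\omega$. If $\omega k<1$, let $M=\#\{j:p_j\leq u\sigma_k\}\geq1$. These $M$ indices have
\[
ue_i=\gamma(k,M-1)/\sigma_k+1-\gamma(k,M-1),
\]
and the other $k-M$ have $ue_i=1-\gamma(k,M)$. By \eqref{eq-stein} the sum is $1/\omega$. In all cases $\mI_E\leq\omega u\sum_ie_i$, and so $\mP(E)\leq\omega um=\alpha$. \qed

\section{Proof of Lemma \ref{lem-budget}}\label{app-budget}

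We use the junta theorem of \citet{Friedgut98}, in its form for finite product spaces \citep[\S~10.3]{OD14}.

\begin{quote}
Let $Z_1,\ldots,Z_K$ be independent and identically distributed on a finite set, each point of which has probability at least $q_0>0$. Let $A$ be an event with $\sum_j\mE\,\mathrm{Var}(\mI_A\mid Z_i,\,i\neq j)\leq I$. For every $\epsilon>0$ there is an event $A'$ with $\mP(A\triangle A')\leq\epsilon$ that depends on at most $j_0(I,q_0,\epsilon)$ coordinates. The bound $j_0$ does not depend on $K$.
\end{quote}
As in \citet{DS05}, we meet the hypothesis of this theorem by perturbing the product measure and applying the Margulis--Russo formula.

\medskip\noindent\emph{Step 1: a crude bound.} Fix an integer $n$ so large that, with $\eta=b/(n+1)$, we have $a=n\eta>\alpha$. All constants below may depend on $n$, but not on $K$. Put $\ell=-\log(1-\alpha/a)$.

Let $S$ be any set of indices. Let $Y_i$, $i\in S$, be independent and uniform on $[0,a]$, and let $Y_i=0$ for $i\notin S$. Validity when the true nulls are those in $S$, with law $Q_a$, gives
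\begin{equation}\label{eq-key}
\mP\{Y_i<\tau_i(Y)\text{ for some }i\in S\}\leq\alpha/a=1-e^{-\ell}.
\end{equation}
For $z\in[0,1]^K$ take $S=\{i:z_i\geq a\}$. Then $Y\preceq z$, so $\tau_i(Y)\geq\tau_i(z)$. The left side of \eqref{eq-key} is therefore at least $1-\exp\{-\sum_{i\in S}\tau_i(z)/a\}$, and so
\begin{equation}\label{eq-crude}
\sum_i\tau_i(z)\,\mI(z_i\geq a)\leq a\ell\qquad\text{for all }z.
\end{equation}
Now $\tau_i(\bp)$ is independent of $p_i$, and $\mP(p_i\geq a)\geq\beta\eta$ by \eqref{eq-tangent}. Hence $\mE\sum_i\tau_i(\bp)\leq a\ell/(\beta\eta)$, which is the first assertion.

\medskip\noindent\emph{Step 2: a discrete model with bounded influences.} Put $f_i=\min(\tau_i,\delta_K)$ and $\Lambda=\sum_if_i$. For $r\in[1-\eta,1]$, let $Z$ have independent coordinates that take each of the values $\eta,2\eta,\ldots,n\eta$ with probability $q=r\beta\eta$, and are zero otherwise. Taking $x=0$ in \eqref{eq-tangent} gives $\beta b\leq1$. So all $n+1$ probabilities are at least some $q_0>0$ that does not depend on $r$. For $0\leq x<a$,
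\[
\mP(Z_i>x)=q(n-\lfloor x/\eta\rfloor)\leq\beta(b-x)\leq1-F(x).
\]
Thus $Z_i$ is stochastically smaller than $p_i$. Using also \eqref{eq-crude},
\begin{equation}\label{eq-dom}
\mE\Lambda(\bp)\leq\mE_r\Lambda(Z)\leq a\ell/q_0 .
\end{equation}

Fix $t>\ell/\{(1-\eta)\beta\}$, and let $A=\{z:\Lambda(z)>t\}$, which is a lower set. Let $z^{j}$ denote $z$ with its $j$th coordinate set to zero. For non-increasing $\varphi$, put $\Delta_j\varphi(z)=\varphi(z^j)-\varphi(z)\geq0$. Differentiating the product measure gives
\[
-r\,\frac d{dr}\mE_r\varphi(Z)=\sum_j\mE_r\Delta_j\varphi(Z).
\]
Apply this to $\varphi=\Lambda+\mI_A$, whose mean lies in $[0,a\ell/q_0+1]$. By the mean value theorem there is $r=r_K\in[1-\eta,1]$ with
\begin{equation}\label{eq-infl}
\sum_j\mE_r\Delta_j\Lambda+\sum_j\mE_r\Delta_j\mI_A\leq I:=(a\ell/q_0+1)/\eta .
\end{equation}
We use this $r$ from now on, and drop the subscript.

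\medskip\noindent\emph{Step 3: the thresholds are spread evenly over the values of $Z_i$.} For $x\in\{\eta,a\}$, let $X_i=\mI(Z_i=x)-q$ and
\[
W_x=\sum_iX_if_i(Z)=\sum_{i:Z_i=x}f_i(Z)-q\Lambda(Z).
\]
For $i\neq j$, the product $X_if_i(Z^j)f_j(Z)$ does not depend on $Z_j$, and $\mE X_j=0$. Therefore
\[
|\mE X_iX_jf_if_j|=|\mE X_iX_j(\Delta_jf_i)f_j|\leq\delta_K\,\mE\Delta_jf_i .
\]
Also $\mE X_i^2f_i^2\leq\delta_K\mE f_i$. Summing, and using \eqref{eq-dom} and \eqref{eq-infl},
\begin{equation}\label{eq-W}
\mE W_x^2\leq\delta_K(a\ell/q_0+I)\to0 .
\end{equation}
By \eqref{eq-crude}, $q\Lambda(Z)\leq a\ell+|W_a|$. Hence $\mE\Lambda(Z)^2=O(1)$.

\medskip\noindent\emph{Step 4: $\mP(Z\in A)\to0$.} Suppose instead that $\mP(A)\geq\epsilon_0>0$ along a subsequence. By the choice of $t$, there is $\epsilon\in(0,1)$ with
\begin{equation}\label{eq-eps}
(1-\epsilon)\{1-e^{-(1-\eta)\beta t}\}>1-e^{-\ell}.
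\end{equation}
We have $\mE\,\mathrm{Var}(\mI_A\mid Z_i,\,i\neq j)\leq\mE(\Delta_j\mI_A)^2=\mE\Delta_j\mI_A$. By \eqref{eq-infl} and the junta theorem, there is an event $A'$ with $\mP(A\triangle A')\leq\epsilon\epsilon_0/2$ that is determined by a set $J$ of at most $j_0$ coordinates, where $j_0$ does not depend on $K$. Then $\mP(A')\geq\epsilon_0/2$, so $\mP(A\mid A')\geq1-\epsilon$. Consequently $\mP(A\mid Z_J=z_J)\geq1-\epsilon$ for some $z_J$.

Let $\mP^0$ denote probability conditional on $Z_J=0$. Since $A$ is a lower set, $\mP^0(A)\geq1-\epsilon$. The conditioning event has probability at least $q_0^{j_0}$, so \eqref{eq-W} shows that $W_\eta\to0$ in $\mP^0$-probability.

Let $S=\{i:Z_i>0\}$. Put $Y_i=Z_i-\eta U_i$ for $i\in S$, and $Y_i=0$ otherwise, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $Z$. The event $Z_J=0$ is determined by $S$. So under $\mP^0$, given $S$, the variables $Y_i$, $i\in S$, are independent and uniform on $[0,a]$. Thus \eqref{eq-key} holds under $\mP^0$.

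On the other hand, $Y\preceq Z$ gives $\tau_i(Y)\geq f_i(Z)$. Given $Z$, the $Y_i$ with $Z_i=\eta$ are independent and uniform on $[0,\eta]$. Hence
\begin{align*}
1-e^{-\ell}&\geq\mE^0\Big[1-\exp\Big\{-\frac1\eta\sum_{i:Z_i=\eta}f_i(Z)\Big\}\Big]
=\mE^0\big[1-\exp\{-r\beta\Lambda(Z)-W_\eta/\eta\}\big]\\
&\geq(1-\epsilon)\{1-e^{-(1-\eta)\beta t}\}-o(1),
\end{align*}
which contradicts \eqref{eq-eps}.

\medskip\noindent\emph{Step 5: conclusion.} By \eqref{eq-dom}, the Cauchy--Schwarz inequality and Steps 3 and 4,
\[
\mE\Lambda(\bp)\leq\mE\Lambda(Z)\leq t+\{\mE\Lambda(Z)^2\,\mP(A)\}^{1/2}=t+o(1).
\]
Let $t$ decrease to $\ell/\{(1-\eta)\beta\}$, and then let $n\to\infty$. Then $\eta\to0$ and $\ell\to-\log(1-\alpha/b)$, which gives the second assertion. \qed

\end{document}
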